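# The Worst-Case Cost of Verifying SHAP's Consistency by Rounding or by Distance Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainer is **consistent** if instances that share an explanation also share a prediction. Dasgupta, Frost and Moshkovitz showed that SHAP is perfectly consistent. To measure the consistency of real-valued explainers from samples, they proposed matching explanations after discretization, or up to a distance threshold.

We determine how many samples their estimator then needs to recognize SHAP as consistent, in the worst case over binary classifiers on $d$ independent features, with exact SHAP values of the label. At fixed accuracy, the answer is $2^{\Theta(d)}$ for discretizations into axis-parallel boxes, even if they are tailored to the classifier. It is $d^{(1/2+o(1))d}$ for the best deterministic rounding fixed in advance, and $d^{\Theta(d)}$ for the best threshold on a symmetric norm. For an idealized LIME that keeps each feature with a fixed probability $t$, we show that the worst-case consistency itself is $1/2+\Theta(d\,t^d)$.

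## 1 Introduction

A person who receives an automated decision is often shown a list of feature importance scores along with it. The least one can ask is that these scores be tied to the decision: the same scores should not justify both an approval and a rejection. Dasgupta, Frost and Moshkovitz [8] call this property **consistency**. They estimate it by drawing a sample, finding instances with equal explanations, and checking whether their predictions agree.

Real-valued explanations rarely repeat, so [8] offers two remedies. The first is to **discretize** the explanations. Their experiments try two fixed-precision roundings, signs, ranks, and the signs of the top five scores, and they advise trying several such methods. The second remedy is to treat two explanations as equal when they are within a **distance threshold**. Neither remedy comes with a guarantee.

SHAP [12] is the natural test case, because its true consistency is known to be $1$. A coarse matching rule may confuse instances with different labels, while a fine one may find no matches. This paper asks whether there is always a good rule in between.

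### 1.1 Contributions

We consider classifiers with labels $\pm1$ on $d$ independent features, explained by the exact SHAP values of the label. Fix $\epsilon\in(0,1/4)$. The table gives the worst-case number of samples at which the expected estimate reaches $1-\epsilon$.

| Matching rule | When the rule is chosen | Samples | Result |
|---|---|---|---|
| Discretization into boxes | after seeing the classifier | $2^{\Theta(d)}$ | Theorem 2 |
| Deterministic rounding of each score | before seeing the classifier | $d^{(1/2+o(1))d}$ | Theorem 3 |
| Threshold on a symmetric norm | after seeing the classifier | $d^{\Theta(d)}$ | Theorem 4 |

Below our lower bounds, the expected estimate is at most $1/2+\epsilon$. This is about what a constant explanation scores.

The first row is the main result. A single classifier defeats all five discretizations of [8], every other feature-by-feature discretization, and every axis-parallel decision tree of subexponential size applied to the SHAP values. Trying more methods of these kinds therefore cannot help. The matching upper bound is attained by a randomly shifted grid, which needs no knowledge of the classifier.

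The proof has two parts. We first construct a classifier whose SHAP values, on most instances, are exactly Gaussian noise of order $1/\sqrt d$ plus a signal $f(x)/d$. The noise sums to zero. We then show that subexponentially many disjoint boxes cannot exploit this cancellation.

These are limits on the two remedies, not on every possible auditor. An auditor who knows to add up the scores can read off the label at once.

**Summary of contributions:**

- Matching upper and lower bounds on the logarithm of the sample size, for three kinds of matching rule
- A method for constructing classifiers with prescribed SHAP values on most instances
- An inequality for disjoint boxes under Gaussian measures supported on hyperplanes
- The worst-case advantage over chance of an idealized LIME, up to a constant factor

### 1.2 Related Work

The framework and the estimator are from [8]. Their sample bound depends on the number of distinct explanations and does not address what discretization loses. They also give a pair of specially designed explainers that cannot be told apart. Bhattacharjee and von Luxburg [3] prove lower bounds for auditing explanations that come with an explicit region, and note that Shapley-based methods fall outside their model.

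Bilodeau et al. [4] and Günther et al. [10] ask what attributions reveal about the model, which is a different question. Quantization of Shapley values has been tested as a privacy defense [13], and Patel [15] studies discretization of the inputs. Garreau and von Luxburg [9] analyze the large-sample limit of LIME. The regression formula we use for LIME is that of the weighted Banzhaf index [14].

Technically, the closest result is the communication lower bound of Braverman et al. [6] for detecting a Gaussian mean. There the coordinates are independent and the boxes come from a protocol. We need arbitrary disjoint boxes, and two distributions that lie on parallel hyperplanes and are mutually singular. We handle the hyperplanes with the Brascamp–Lieb inequality [2, 5]. Our convexity argument for boxes is in the spirit of the Gap-Hamming lower bound of Chakrabarti and Regev [7].

Writing Shapley values as differences of a potential goes back to Hart and Mas-Colell [11]; see also [17]. Our upper bound for boxes uses standard unbiased rounding, as in [1].

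## 2 Framework

Throughout, $X\sim\mu$ has $d$ independent real features, and $f:\mathbb R^d\to\{-1,1\}$ is a classifier. We call $f$ *balanced* if $\mathbb Ef=0$. Guarantees for all classifiers hold under every product distribution $\mu$. Our constructions work for every product distribution with atomless marginals, such as a standard Gaussian or the uniform distribution on a cube. We call such a $\mu$ *continuous*.

All sets and functions are measurable. We write $\mathbf 1$ for the all-ones vector, and $c,C,c_0,c_1$ for positive absolute constants.

### 2.1 Consistency

**Definition 1 (global consistency [8]).** The consistency of an explainer $e$ is
$$m^c=\mathbb E\sum_{y=\pm1}\Pr(f(X)=y\mid e(X))^2=\frac12+\frac12\,\mathbb E\big[\mathbb E(f\mid e)^2\big].$$

Thus $1/2$ is chance level. By Jensen's inequality, replacing $e$ by a function of $e$ cannot increase $m^c$.

### 2.2 Matching rules and the estimator

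A *matching rule* is a reflexive, symmetric relation $\sim$ on explanations. A *discretization* is a map $\psi$ with countable range. It matches two explanations when they lie in the same level set, or *cell*, of $\psi$.

Given $n$ independent samples, the estimator $\widehat M$ of [8] scores each sample by the fraction of the other matching samples that share its label. A sample with no match scores $0$. The estimate is the average score.

For $X'\sim\mu$, put
$$q(x)=\Pr(e(X')\sim e(x)),\qquad m(x)=\Pr(f(X')=f(x)\mid e(X')\sim e(x)),$$
with $m(x)=0$ if $q(x)=0$. Conditioning on one sample and on which others match it gives, as in [8],
$$J_n:=\mathbb E\widehat M=\mathbb E\big[(1-(1-q(X))^{n-1})\,m(X)\big]\le\mathbb E\big[\min\{1,nq(X)\}\,m(X)\big].\tag{1}$$

We state our results in terms of $J_n$. When the true consistency is $1$, the mean-squared error of $\widehat M$ lies between $(1-J_n)^2$ and $1-J_n$.

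A *decoder* is a map from cells to labels. The estimate is high only if the label can be decoded from a small number of cells, and conversely.

**Claim 1.** *Fix a discretization.*

*(a) For every $\eta>0$ there are disjoint sets $A_{1},A_{-1}$, each a union of at most $n/\eta$ cells, such that*
$$J_n\le\eta+\Pr\big(e(X)\in A_{f(X)}\big).$$

*(b) If some decoder has error at most $\eta_1$, and some $N$ cells have total probability at least $1-\eta_2$, then $J_n\ge1-2\eta_1-\eta_2-N/n$.*

## 3 Analysis of feature importance methods

Both methods below are built from the game $v_x(S)=\mathbb E[f(X)\mid X_S=x_S]$, for $S\subseteq[d]$.

We use the Hoeffding decomposition $f=\sum_{T\subseteq[d]}f_T$. The component $f_T$ depends only on the features in $T$, and averaging over any one of them gives zero. The components are orthogonal, and $v_x(S)=\sum_{T\subseteq S}f_T(x)$.

When $\mu$ is continuous, each feature can be transformed into a uniform variable, whose binary digits can be divided into independent parts. So we may write feature $i$ as $(\widetilde X_i,U_i)$, with both parts uniform on $[0,1)$ and independent. Additive secret sharing then turns any bounded function into a classifier.

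**Claim 2.** *Let $F$ be a function of $\widetilde X$ with $|F|\le1$. Define*
$$f=1\iff(U_1+\dots+U_d)\bmod 1<\frac{1+F}2.\tag{2}$$
*Then $\mathbb E[f\mid\widetilde X]=F$, and all Hoeffding components of $f-F$ vanish except the one indexed by $[d]$.*

### 3.1 LIME

We study an idealized LIME [16]: masked features are averaged out, there are infinitely many perturbations, and there is no binning or regularization. Let $S$ contain each feature independently with probability $t\in(0,1)$. The explanation is the entire surrogate model, including its intercept:
$$e(x)=\operatorname*{arg\,min}_{\beta_0,\dots,\beta_d}\ \mathbb E_S\Big(v_x(S)-\beta_0-\sum_{i\in S}\beta_i\Big)^2.$$
Uniform masks weighted by a kernel that is exponential in the Hamming distance have this form. At $t=1/2$ the slopes are the Banzhaf values.

It is shown by example in [8] that LIME is not perfectly consistent. The next theorem gives the extent of the failure for this version.

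**Theorem 1.** *Fix $t\in(0,1)$, let $d$ be sufficiently large, and let $\mu$ be continuous. The consistency of idealized LIME satisfies*
$$\frac12+\frac{1-t}{2}\,d\,t^{d-1}\ \le\ \inf_f m^c\ \le\ \frac12+108\,d\,t^{d-2}.$$

So even at infinite precision, the surrogate may carry exponentially little information about the prediction it explains. On independent features it always carries some.

### 3.2 SHAP

The SHAP vector $\phi(x)\in\mathbb R^d$ is the Shapley value of $v_x$, namely $\phi_i=\sum_{T\ni i}f_T/|T|$. It follows that
$$\sum_i\phi_i=f-\mathbb Ef,\qquad\mathbb E\|\phi\|_2^2=\sum_{T\ne\emptyset}\frac{\mathbb Ef_T^2}{|T|}\le1,\qquad\mathbb E\|\phi\|_1\le\sqrt d.\tag{3}$$
The first identity is why SHAP is perfectly consistent.

We want to bury the label under noise of order $1/\sqrt d$ in every coordinate, the most that (3) permits. An additive $F$ with terms that large is not bounded by $1$, and clipping it perturbs its SHAP values even where no clipping occurs. We truncate a potential for $F$ instead, which affects the SHAP values only locally.

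**Claim 3.** *There is $c_0\in(0,1]$ with the following property. Let $G_i$ be a function of $\widetilde X_i$ with mean $0$, variance at most $1$, and $|G_i|\le b\sqrt d$, where $b\le1$. Put $s=d^{-1/2}\sum_iG_i$. Let $h\in C^2(\mathbb R)$ satisfy*
$$|h(z)|,\ |h'(z)|,\ |zh'(z)|,\ |h''(z)|\le c_0\quad\text{for all }z.\tag{4}$$
*Then there is $F=F(G)$, with $|F|\le1$ and $\mathbb EF=0$, whose classifier (2) satisfies*
$$F=s\,h'(s),\qquad\phi_i=\frac{h'(s)}{\sqrt d}\,G_i+\frac{f-F}{d}\quad(i\in[d])\tag{5}$$
*at every instance where $\|G\|_2^2\le2d$ and $h'$ is constant on $[s-2b,s+2b]$.*

Fix a $C^2$ function $\zeta$ with $\zeta(z)=z$ for $|z|\le2$ and $\zeta'(z)=0$ for $|z|\ge3$. There is $c_1\le1$ such that, for every $K\ge1$, the function
$$h_K(z)=c_1\,\zeta(z/K)$$
satisfies (4).

For Gaussian noise, let $Z\sim N(0,I_d)$, let $\bar Z$ be the mean of its coordinates, and set
$$V=\sqrt{\tfrac d{d-1}}\,(Z-\bar Z\mathbf 1).$$
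The coordinates of $V$ are standard normal and sum to zero.

**Corollary 1.** *Let $\mu$ be continuous, $d\ge3$, $K\ge1$, and $\theta=K/(c_1\sqrt{d-1})$. There is a balanced classifier $f$, and a coupling of $X$ with $V$ and a uniform sign $Y$ independent of $V$, such that*
$$f(X)=Y\quad\text{and}\quad\phi(X)=\frac1{\theta d}\,(V+\theta Y\mathbf 1)$$
*except with probability at most $2e^{-K^2/2}+2/d+2de^{-d/8}$.*

## 4 Evaluating the consistency of SHAP as a black box

In this section $e=\phi$ and $\epsilon\in(0,1/4)$.

### 4.1 Discretizations tailored to the classifier

A *box* is a product $B_1\times\dots\times B_d$ of Borel subsets of $\mathbb R$, which need not be intervals. Any feature-by-feature discretization has boxes as cells. This covers the 1-FP, 2-FP and Sign methods of [8]. Their other two methods are *Rank*, which records the order of the coordinates, and *Sign-of-top-$k$*, which records the positions and signs of the $k$ coordinates of largest magnitude. Ties are broken by index.

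**Theorem 2.**

*(a) Let $\mu$ be continuous, let $d$ be sufficiently large in terms of $\epsilon$, and put*
$$N_0=\exp\Big(\frac{c\,\epsilon^2d}{\ln(1/\epsilon)}\Big).$$
*There is one balanced classifier for which $J_n\le1/2+\epsilon$ for all $n\le N_0$, under each of the following:*

- *every discretization whose cells are disjoint unions of at most $N_0$ boxes;*
- *Rank;*
- *Sign-of-top-$k$, for every $k\in[d]$.*

*(b) Let $f$ be any classifier with $\mathbb E\|\phi\|_1\le\ell$, where $1\le\ell\le\sqrt d$. By (3), $\ell=\sqrt d$ always qualifies. Draw $\xi$ uniformly from $[0,1)^d$ once, and let $\psi_i(w)=\lfloor4\ell w_i/\epsilon+\xi_i\rfloor$. Then $\mathbb E_\xi J_n\ge1-\epsilon$ whenever*
$$\ln n\ge C\min\Big\{d\ln\frac1\epsilon,\ \frac{\ell^2}{\epsilon^2}\ln\frac{3d}{\ell^2}\Big\}.$$

Part (a) puts no limit on the number of cells. It rests on the following inequality, in which $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

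**Claim 4.** *Let $d\ge2$, let $A$ be a disjoint union of at most $N$ boxes, and put $H=\ln(N+1)$. For every $\theta\in\mathbb R$,*
$$\Pr(V+\theta\mathbf 1\in A)\le\gamma(A)+\frac H{d-1}+|\theta|\sqrt{4H+2\sqrt{2d}}.$$

When $|\theta|=O(1/\sqrt d)$ and $H=o(d)$, the last two terms vanish. A set of this kind that captures most of one label class must then capture most of $\gamma$, and two disjoint sets cannot both do so.

**The role of cancellation.** The scores sum to at most $2$ in absolute value, so a large $\ell$ means that positive and negative scores cancel. For bounded $\ell$ and fixed $\epsilon$, part (b) needs only polynomially many samples. Conversely, applying part (a) to $\lfloor\ell^2\rfloor$ of the features shows that box discretizations can require $\exp(\Omega_\epsilon(\ell^2))$ samples for large $\ell$.

**Explaining a score.** SHAP is often applied to a real-valued score rather than to the label. In that case no construction is needed: part (a) also holds for $f(x)=\operatorname{sign}\sum_ix_i$ on standard Gaussian data, when SHAP explains $\sum_ix_i$. The proof is included in Appendix A.6.

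### 4.2 Roundings fixed in advance

A *rounding* is a discretization $\psi(w)=(\psi_1(w_1),\dots,\psi_d(w_d))$ in which every level set of every $\psi_i$ is an interval. The intervals may have any lengths. Signs, fixed-point formats and floating-point formats are all roundings.

**Theorem 3.**

*(a) Let $\alpha>0$, let $\mu$ be continuous, and let $d$ be sufficiently large in terms of $\alpha$ and $\epsilon$. For every rounding there is a balanced classifier with $J_n\le1/2+\epsilon$ for all $n\le d^{(1/2-\alpha)d}$.*

*(b) The rounding $\psi_i(w_i)=\lfloor dw_i\rfloor$ gives $J_n\ge1-\epsilon$ for every classifier once $n\ge(C\sqrt d/\epsilon^2)^d$.*

The random shift in Theorem 2(b) is therefore essential for a rounding that must serve all classifiers. It saves a factor of order $\log d$ in the exponent.

### 4.3 Distance thresholds

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates, as every $\ell_p$ norm is. We scale it so that $\|\mathbf 1\|=1$, and match $w$ with $w'$ when $\|w-w'\|\le\tau$.

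**Theorem 4.**

*(a) Let $\mu$ be continuous and let $d$ be sufficiently large in terms of $\epsilon$. There is one balanced classifier for which $J_n\le1/2+\epsilon$ for every symmetric norm, every $\tau\ge0$, and every $n\le d^{\epsilon d/50}$.*

*(b) For every symmetric norm and every classifier, $\tau=1/d$ gives $J_n\ge1-\epsilon$ once $n\ge(C\sqrt d/\epsilon^2)^d$.*

The classifier in part (a) has SHAP vectors at several widely separated scales. Vectors well below the threshold all match one another, whatever their labels. Vectors well above it almost never find a match.

## 5 Conclusion

SHAP is perfectly consistent. Yet in the worst case, the estimator of [8] needs exponentially many samples to detect this through boxes or symmetric norms, even on independent features. A low estimate under all of these rules does not, by itself, show that an explainer is inconsistent. Among the rules studied, a randomly shifted grid is optimal up to a constant in the exponent, and it is much cheaper when the scores cancel little.

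Our hard classifiers for label explanations are artificial, and we make no claim about typical trained models. We also leave open the cost of non-symmetric distances, and whether the factor $\ln(3d/\ell^2)$ in Theorem 2(b) is necessary.

## A Proofs

### A.1 Proof of Claim 1

For a cell $D$, let $\nu(D,y)=\Pr(e(X)\in D,\ f(X)=y)$ and $\nu(D)=\sum_y\nu(D,y)$. Sums range over cells of positive probability.

(a) By (1),
$$J_n\le\sum_D\min\{1,n\nu(D)\}\sum_y\frac{\nu(D,y)^2}{\nu(D)}\le\sum_D\min\{1,n\nu(D)\}\max_y\nu(D,y).$$
Cells with $\nu(D)<\eta/n$ contribute at most $\eta$ in total. There are at most $n/\eta$ other cells. Put each of them into $A_y$ for one label $y$ that maximizes $\nu(D,y)$.

(b) Since $2p(1-p)\le2\min\{p,1-p\}$, we have $\mathbb Em(X)\ge1-2\eta_1$. By (1),
$$J_n\ge1-2\eta_1-\sum_D\nu(D)(1-\nu(D))^{n-1}.$$
Each of the $N$ given cells contributes at most $1/n$ to the sum. The others contribute at most $\eta_2$ together. ∎

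### A.2 Proof of Claim 2

Fix $i$ and condition on everything except $U_i$. The sum modulo $1$ is uniform, so the conditional mean of $f$ is $F$. Hence $\mathbb E[f\mid\widetilde X]=F$, and $\mathbb E[f-F\mid X_S]=0$ for every $S\ne[d]$. By induction on $|S|$, the component $(f-F)_S$ vanishes for every such $S$. ∎

### A.3 Proof of Theorem 1

Let $z_i$ indicate that $i\in S$, so that $v_x(S)=\sum_Tf_T(x)\prod_{i\in T}z_i$. Expand each product in the independent centered variables $z_i-t$. Terms of degree at least two are orthogonal to all affine functions. Dropping them gives
$$\beta_0=\sum_T(1-|T|)\,t^{|T|}f_T,\qquad\beta_i=\sum_{T\ni i}t^{|T|-1}f_T.\tag{6}$$

**Lower bound.** We may assume that $f$ is not almost surely constant. Put $\lambda_k=kt^{k-1}$ and
$$g=\sum_{i\ge1}\beta_i=\sum_{T\ne\emptyset}\lambda_{|T|}f_T.$$
We have $\lambda_k\le1+t+\dots+t^{k-1}\le1/(1-t)$. The sequence is log-concave, so for large $d$ and $1\le k\le d$ we also have $\lambda_k\ge\min\{\lambda_1,\lambda_d\}=\lambda_d$. By orthogonality,
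$$\mathbb Eg^2\le\frac{\mathbb E[fg]}{1-t},\qquad\mathbb E[fg]\ge\lambda_d\operatorname{Var}f.$$
The functions $1$ and $g$ are orthogonal, and both are determined by $e$. Projecting $f$ onto their span gives
$$\mathbb E\big[\mathbb E(f\mid e)^2\big]\ge(\mathbb Ef)^2+\frac{\mathbb E[fg]^2}{\mathbb Eg^2}\ge(\mathbb Ef)^2+(1-t)\lambda_d\operatorname{Var}f\ge(1-t)\lambda_d.$$

**Upper bound.** We use independent centered variables $G_0,\dots,G_d$, whose laws are chosen below. For $i\ge1$, let $G_i$ be a function of $\widetilde X_i$. Extract two further independent uniform variables, one from $\widetilde X_1$ and one from $\widetilde X_2$, and let $G_0$ be a function of their sum modulo $1$. Then $G_0$ is a Hoeffding component indexed by $\{1,2\}$.

Apply Claim 2 to $F=\sum_{i=0}^dG_i$, and put $R=f-F$. By (6),
$$\beta_0=-t^2G_0-(d-1)t^dR,\qquad\beta_i=G_i+t\,1_{\{i\le2\}}G_0+t^{d-1}R.$$
So $e$ is a linear function of $G+R\kappa\in\mathbb R^{d+1}$, where
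$$\kappa_0=(d-1)t^{d-2},\qquad\kappa_1=\kappa_2=-(d-2)t^{d-1},\qquad\kappa_i=t^{d-1}\quad(i\ge3).$$
Here $\|\kappa\|_1\le4dt^{d-2}$. Put $a=\kappa/(1-\mathbf 1^\top\kappa)$ and $\Delta=\|a\|_1$, so that $\Delta\le8dt^{d-2}$ for large $d$. Since
$$G+R\kappa=(I-\kappa\mathbf 1^\top)(G+fa),$$
the explanation is a function of $G+fa$.

Let $\sigma_i=\sqrt{|a_i|}$, and give $G_i$ the density $\sigma_i^{-1}\cos^2(\pi z/(2\sigma_i))$ on $[-\sigma_i,\sigma_i]$. For large $d$ we have $|F|\le\sqrt{(d+1)\Delta}\le1$, as Claim 2 requires. Also $\mathbb EF^2\le\Delta$.

Let $p$ be the joint density of $G$. Its square root is Lipschitz, so in $L^2(\mathbb R^{d+1})$,
$$\big\|\sqrt{p(\cdot\pm a)}-\sqrt p\big\|^2\le\|a\cdot\nabla\sqrt p\|^2=\sum_i\frac{\pi^2a_i^2}{4\sigma_i^2}=\frac{\pi^2}4\Delta.$$
The joint density of $(G+fa,f)$ at $(z,y)$ is
$$p_y(z)=\tfrac12\,p(z-ya)\,\big(1+yF(z-ya)\big).$$
Using $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$, we obtain $\|\sqrt{2p_y}-\sqrt p\|\le(1+\pi/2)\sqrt\Delta$. Therefore
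$$\mathbb E\big[\mathbb E(f\mid e)^2\big]\le\int\frac{(p_1-p_{-1})^2}{p_1+p_{-1}}\le\big\|\sqrt{2p_1}-\sqrt{2p_{-1}}\big\|^2\le27\Delta.$$
Definition 1 gives $m^c\le1/2+108\,dt^{d-2}$. ∎

### A.4 Proofs of Claim 3 and Corollary 1

**Claim 3.** Fix a $C^2$ function $\chi$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. For $g\in\mathbb R^d$, write $s=d^{-1/2}\sum_ig_i$ and $r=\|g\|_2^2/d$. Define
$$u(g)=h(s)\chi(r),\qquad D_iu=u-\mathbb E_iu,\qquad F=\sum_iD_iu,$$
where $\mathbb E_i$ averages over a fresh copy of $G_i$.

Since $D_iu=\sum_{T\ni i}u_T$, we have $F_T=|T|\,u_T$. Hence $\mathbb EF=0$, and the $i$th SHAP value of $F$ is exactly $D_iu$.

We next check that $|F|\le1$. Resampling one coordinate changes $r$ by at most $1$ and $s$ by at most $2b$. So $F=0$ when $r\ge5$. When $r<5$, Taylor's theorem and the moment assumptions give
$$|F|\le|g\cdot\nabla u|+\tfrac12\big(d+\|g\|_2^2\big)\max_i\|\partial_i^2u\|_\infty\le|g\cdot\nabla u|+3d\max_i\|\partial_i^2u\|_\infty.$$
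The derivatives are
$$g\cdot\nabla u=sh'\chi+2rh\chi',\qquad d\,\partial_i^2u=h''\chi+\frac{4g_i}{\sqrt d}h'\chi'+2h\chi'+\frac{4g_i^2}{d}h\chi''.$$
Wherever $\chi'$ or $\chi''$ is nonzero, $r\le4$ and $|g_i|\le2\sqrt d$. By (4), both expressions are bounded everywhere by an absolute constant times $c_0$. Thus $|F|\le1$ if $c_0$ is small enough.

By Claim 2, the classifier (2) has $\phi_i=D_iu+(f-F)/d$. At the instances specified in the claim, $\chi(r)=1$ both before and after resampling any one coordinate, and $h$ is affine on the resulting range of $s$. So $D_iu=h'(s)G_i/\sqrt d$, which gives (5). ∎

**Corollary 1.** Let $Z_i$ be a standard normal function of $\widetilde X_i$. Apply Claim 3 with $G_i=Z_i1_{\{|Z_i|\le\sqrt d/2\}}$, $b=1/2$ and $h=h_K$.

Define $Y$ by rule (2), with $c_1\sqrt d\,\bar Z/K$ in place of $F$. It is a uniform sign by symmetry. It depends only on $\bar Z$ and $U$, so it is independent of $V$.

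Consider the event that $|\sqrt d\,\bar Z|\le K$, $\|Z\|_2^2\le2d$ and $G=Z$. Gaussian tail bounds and Chebyshev's inequality give the stated bound on its failure probability. On this event, (5) gives $f=Y$ and
$$\phi_i=\frac{c_1}{K\sqrt d}(Z_i-\bar Z)+\frac Yd=\frac{V_i+\theta Y}{\theta d}.\qquad∎$$

### A.5 Proof of Claim 4

We twice use the fact that at most $N$ disjoint events, with probabilities $p_j$, satisfy $\sum_jp_j\ln(1/p_j)\le H$.

**Step 1: leaving the hyperplane.** The geometric Brascamp–Lieb inequality [2, 5] states the following. Let $v_i$ be unit vectors in a finite-dimensional Euclidean space $\mathcal H$, and let $\lambda_i>0$ satisfy $\sum_i\lambda_iv_iv_i^\top=I_{\mathcal H}$. Then all nonnegative integrable functions $k_i$ on $\mathbb R$ satisfy
$$\int_{\mathcal H}\prod_ik_i(\langle x,v_i\rangle)^{\lambda_i}\,dx\le\prod_i\Big(\int_{\mathbb R}k_i\Big)^{\lambda_i}.$$

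Take $\mathcal H=\mathbf 1^\perp$ and $\lambda_i=1-1/d$, and let $v_i$ be the normalized projection of the $i$th basis vector onto $\mathcal H$. These satisfy the hypothesis. If $x$ is standard Gaussian on $\mathcal H$, then $(\langle x,v_i\rangle)_i$ has the law of $V$.

For a box $B$, take $k_i(z)=1_{B_i}(z+\theta)\,\varphi(z)$, where $\varphi$ is the standard normal density. The product $\prod_i\varphi(\langle x,v_i\rangle)^{\lambda_i}$ is the standard Gaussian density on $\mathcal H$. Writing $P(B)=\Pr(V+\theta\mathbf 1\in B)$ and $Q(B)=\Pr(Z+\theta\mathbf 1\in B)$, we obtain $P(B)\le Q(B)^{1-1/d}$. Hence
$$Q(B)\ge P(B)^{1+1/(d-1)}\ge P(B)-\frac{P(B)\ln(1/P(B))}{d-1}.$$
Summing over the boxes of $A$ gives
$$P(A)\le Q(A)+\frac H{d-1}.\tag{7}$$

**Step 2: removing the shift.** Let $g(t)=\Pr(Z+t\mathbf 1\in A)$ for $t\in\mathbb R$. Differentiating the Gaussian density twice,
$$g''(t)=\mathbb E\Big[1_{\{Z+t\mathbf 1\in A\}}\Big(\big(\textstyle\sum_iZ_i\big)^2-d\Big)\Big].$$
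Take a box $B$ of $A$ for which the event $E=\{Z+t\mathbf 1\in B\}$ has probability $p>0$. Put $w=\mathbb E[Z\mid E]$. Jensen's inequality gives
$$\exp\|w\|_2^2\le\mathbb E[\exp\langle w,Z\rangle\mid E]\le p^{-1}\exp(\|w\|_2^2/2),$$
so $\|w\|_2^2\le2\ln(1/p)$.

Because $B$ is a box, the coordinates of $Z$ remain independent given $E$. Therefore
$$\mathbb E\big[(\textstyle\sum_iZ_i)^2\mid E\big]\ge\sum_i\operatorname{Var}(Z_i\mid E)\ge\mathbb E\big[\|Z\|_2^2\mid E\big]-2\ln(1/p).$$
Multiply by $p$ and sum over the boxes. For every $t$, this yields
$$g''(t)\ge-\mathbb E\big|\|Z\|_2^2-d\big|-2H\ge-\Lambda,\qquad\Lambda:=\sqrt{2d}+2H.$$
Since $0\le g\le1$ on all of $\mathbb R$, Taylor's theorem gives
$$1\ge g\big(t+g'(t)/\Lambda\big)\ge\frac{g'(t)^2}{2\Lambda}.$$
Thus $|g'|\le\sqrt{2\Lambda}$, and $Q(A)=g(\theta)\le\gamma(A)+|\theta|\sqrt{2\Lambda}$. Combining this with (7) proves the claim. ∎

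### A.6 Proof of Theorem 2

**(a)** Put $\eta=\epsilon/4$. Take the classifier of Corollary 1 with $K^2=2\ln(16/\epsilon)\le6\ln(1/\epsilon)$. For large $d$, the coupling fails with probability at most $\eta$.

Rescale the explanation space by $\theta d$. This preserves boxes, Rank and Sign-of-top-$k$. Put $W=V+\theta Y\mathbf 1$. Claim 1(a) and the coupling give
$$J_n\le2\eta+\Pr(W\in A_Y),\tag{8}$$
where $A_1$ and $A_{-1}$ are disjoint, and each is a union of at most $N_0/\eta$ cells.

*Boxes.* Each $A_y$ is a disjoint union of at most $N_0^2/\eta$ boxes. For large $d$, Claim 4 therefore applies with $H\le3\ln N_0$. Since $\gamma(A_1)+\gamma(A_{-1})\le1$,
$$\Pr(W\in A_Y)\le\frac12+\frac{3\ln N_0}{d-1}+\frac K{c_1}\sqrt{\frac{12\ln N_0+2\sqrt{2d}}{d-1}}.\tag{9}$$
As $d\to\infty$, the last two terms tend to at most $3c\epsilon^2+\epsilon\sqrt{72c}/c_1$. For a small absolute constant $c$ and large $d$, they total at most $\eta$. So $J_n\le1/2+3\eta$.

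*Rank.* The cells are invariant under adding multiples of $\mathbf 1$. Hence $\Pr(W\in A_Y)=\Pr(V\in A_Y)\le1/2$.

*Sign-of-top-$k$.* Put $\delta=d^{-3}$. Call $w$ *regular* if its coordinate magnitudes lie in $(0,d]$ and differ pairwise by more than $\delta$. Given $Y$, each $W_i\pm W_j$ with $i\ne j$ is Gaussian with variance at least $1$, so it lies in $[-\delta,\delta]$ with probability at most $\delta$. A union bound and Gaussian tails show that $W$ is regular with probability $1-o(1)$.

Consider the cell with top set $T$ and signs $(\sigma_i)_{i\in T}$. For $j\in T$ and each integer $0\le r<d^4$, form the box defined by
$$r\delta<\sigma_jw_j\le(r+1)\delta,\qquad\sigma_iw_i>(r+1)\delta\ \ (i\in T\setminus\{j\}),\qquad|w_i|\le r\delta\ \ (i\notin T).$$
These boxes lie inside the cell. They are disjoint, because $j$ must be the coordinate of smallest magnitude in $T$, and that magnitude determines $r$. They cover every regular point of the cell, and there are at most $d^5\le N_0$ of them.

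Replace each cell in (8) by its boxes. This costs at most $\eta$ for large $d$, and (9) then gives $J_n\le1/2+4\eta$.

*The linear score of Section 4.1.* Here $\phi=Z$, which is a fixed positive multiple of $W=V+\Theta\mathbf 1$, where $\Theta=\sqrt{d/(d-1)}\,\bar Z$. The label is $Y=\operatorname{sign}\Theta$. The variable $\Theta$ is symmetric and independent of $V$, and $\mathbb E|\Theta|\le1/\sqrt{d-1}$. Applying Claim 4 conditionally on $\Theta$ gives (9). The other two cases follow as above, again conditioning on $\Theta$.

**(b)** The number of integer vectors of $\ell_1$ norm at most $M$ is at most
$$\min\Big\{\binom{2d+M}{M},\ 2^d\binom{d+M}{d}\Big\}.\tag{10}$$
The first bound counts positive and negative parts. The second counts signs and magnitudes.

Put $\eta=\epsilon/4$ and $\delta=\eta/\ell$. For fixed $w$, the variables $\psi_i(w)=\lfloor w_i/\delta+\xi_i\rfloor$ are independent, and
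$$\mathbb E_\xi\psi_i=\frac{w_i}\delta,\qquad\mathbb E_\xi|\psi_i|=\frac{|w_i|}\delta,\qquad\operatorname{Var}_\xi\psi_i\le\frac{|w_i|}\delta.$$

Use the decoder $\operatorname{sign}(\mathbb Ef+\delta\sum_i\psi_i)$. By (3), it can err only if $|\sum_i(\delta\psi_i-\phi_i)|\ge1$. By Chebyshev's inequality, its error averaged over $\xi$ is at most $\delta\,\mathbb E\|\phi\|_1\le\eta$.

Let $M=\lceil\ell^2/\eta^2\rceil$. By Markov's inequality, $\|\psi(\phi)\|_1>M$ with probability at most $\eta$ over $X$ and $\xi$. Apply Claim 1(b) for each $\xi$ and average:
$$\mathbb E_\xi J_n\ge1-3\eta-\frac1n\binom{2d+M}M.$$
The binomial coefficient is at most both $(3+3M/(2d))^{2d}$ and $(3+6d/M)^M$. So the stated sample size makes the last term at most $\eta$. ∎

### A.7 Proof of Theorem 3

**(a)** Put $\lambda=1/\ln d$, $k=\lceil\lambda d\rceil$ and $\rho=c_1\lambda/\sqrt d$. All $o(1)$ terms below are uniform over roundings.

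We apply Claim 3 with $h=h_1$ to a set of $d'\in\{k,d\}$ features. Unused features have SHAP value zero. Given independent centered variables $W_i$ with $|W_i|\le\rho$, set $G_i=\sqrt{d'}\,W_i/c_1$. Then $|G_i|\le\lambda$ and $\mathbb Es^2\le\lambda^2$. The event $E=\{|s|\le1\}$ therefore has probability at least $1-\lambda^2$. On $E$, equation (5) gives
$$|\phi_i-W_i|\le2/d',\qquad|\mathbb E[f\mid W]|\le|s|.\tag{11}$$

Call feature $i$ *coarse* if each of $[-\rho,0]$ and $[0,\rho]$ contains a closed interval of length $4/k$ on which $\psi_i$ is constant.

*Case 1: at least $k$ features are coarse.* Use exactly $k$ of them. Let $W_i$ be the centered variable supported on the midpoints of the two intervals. By (11), on $E$ the cell of $\phi$ is determined by $W$. So every decoder has accuracy at most
$$\Pr(E^c)+\tfrac12+\tfrac12\mathbb E|s|=\tfrac12+o(1).$$
Claim 1(a) with $\eta=\epsilon/2$ gives $J_n\le1/2+\epsilon$ for every $n$.

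*Case 2: the set $I$ of non-coarse features has more than $d-k$ elements.* Take $d'=d$, and set $W_i=0$ outside $I$. For $i\in I$, choose a sign $\sigma_i$ such that $\sigma_i[0,\rho]$ contains no interval of the above kind. Every level set of $\psi_i$ then meets $\sigma_i[0,\rho]$ in an interval of length at most $4/k$.

Let $\sigma_iW_i$ be uniform on $[\lambda\rho,2\lambda\rho]$ with probability $1-p$, and equal to $-\rho$ otherwise. The choice $p=3\lambda/(2+3\lambda)$ centers it. Let $T\subseteq I$ be the set where the first alternative occurs. By Markov's inequality, the event
$$E'=E\cap\{|T|\ge(1-2\sqrt\lambda)d\}$$
has probability $1-o(1)$.

For large $d$, (11) implies that on $E$ we have $\sigma_i\phi_i\in[0,\rho]$ for all $i\in T$. Specifying the cell of $\phi$ thus confines each such $W_i$ to a fixed interval of length at most $4/k+4/d\le8/k$. Given $T$, these variables are independent and uniform on intervals of length $\lambda\rho$. So every cell $D$ satisfies
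$$\Pr(E',\ \phi\in D)\le\Big(\frac8{k\lambda\rho}\Big)^{(1-2\sqrt\lambda)d}\le\Big(\frac{8\ln^3d}{c_1\sqrt d}\Big)^{(1-2\sqrt\lambda)d}=d^{-(1/2-o(1))d}.$$
For $n\le d^{(1/2-\alpha)d}$, Claim 1(a) with $\eta=1/4$ now gives
$$J_n\le\tfrac14+o(1)+8n\,d^{-(1/2-o(1))d}\le\tfrac12.$$

**(b)** Two vectors in one cell have coordinate sums that differ by less than $1$. By (3), the cell determines the label.

Also by (3), $\mathbb E\|\psi(\phi)\|_1\le d^{3/2}+d\le2d^{3/2}$. With $M=\lceil4d^{3/2}/\epsilon\rceil$, the cells with $\|\psi\|_1\le M$ have total probability at least $1-\epsilon/2$. By (10), there are at most $N=(6+6M/d)^d$ of them. Claim 1(b) gives $J_n\ge1-\epsilon$ once $n\ge2N/\epsilon$, which the stated sample size ensures. ∎

### A.8 Proof of Theorem 4

Every symmetric norm with $\|\mathbf 1\|=1$ satisfies
$$\|w\|_1/d\le\|w\|\le\|w\|_\infty.\tag{12}$$
For the first inequality, average the permutations of $(|w_i|)_i$. For the second, write $w/\|w\|_\infty$ as a convex combination of sign vectors.

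**(a)** *The classifier.* Put $L=\lceil4/\epsilon\rceil\le5/\epsilon$ and $\omega=d^{-1/16}$. For $j\in[L]$, put
$$a_j=d^{-1/8-j/(4L)},\qquad\sigma_j=a_j/\sqrt d\ \ge\ d^{-7/8}.$$
Let the $G_i$ be uniform on $[-1,1]$, so that $s$ converges in law to $N(0,1/3)$. Choose $0=t_0<t_1<\dots<t_L$, independent of $d$, such that each event $\{t_{j-1}<|s|<t_j\}$ has limiting probability $1/(L+1)$.

Take $h$ with $h(0)=0$ whose derivative is even, equals $a_j$ on $[t_{j-1}+\omega,\,t_j-\omega]$, and vanishes beyond $t_L$. Interpolate smoothly, with $0\le h'\le a_1$ and $|h''|=O(a_1/\omega)$. All four quantities in (4) tend to zero uniformly. So for large $d$, Claim 3 applies with $b=1/\sqrt d$.

Let $E_j=\{t_{j-1}+2\omega\le|s|\le t_j-2\omega\}$. By (5) and the symmetry of $s$,
$$\Pr(E_j)\to\frac1{L+1},\qquad\mathbb E[f1_{E_j}]=0,\qquad\|\phi-\sigma_jG\|_\infty\le\frac2d\ \text{ on }E_j.\tag{13}$$

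*Splitting the scales.* Fix a norm and a threshold $\tau$. Call $j$ *small* if $4\sigma_j\le\tau$, and *large* if $\sigma_j\ge\tau d^{1/(8L)}$. Consecutive scales have ratio $d^{1/(4L)}$, so for large $d$ at most one index is neither.

Let $\mathcal S$ and $\mathcal L$ be the unions of the $E_j$ over small and large indices respectively, and let $\mathcal R$ be the remaining event. Then $\Pr(\mathcal R)\le2/(L+1)+o(1)$, uniformly in the norm and in $\tau$.

*Large scales.* An $\ell_1$ ball of radius $r$ has volume $(2r)^d/d!$, and $d!\ge(d/3)^d$. For a large index $j$ and any $w\in\mathbb R^d$, (12) and (13) give
$$\Pr(E_j,\ \|\phi-w\|\le\tau)\le\Pr(\|\sigma_jG-w\|_1\le d\tau+2)\le\frac{(d\tau+2)^d}{d!\,\sigma_j^d}\le\big(9d^{-1/(8L)}\big)^d.$$
Put $p=L\,(9d^{-1/(8L)})^d$. Then for every $w$,
$$\Pr(\mathcal L,\ \phi\sim w)\le p.\tag{14}$$
Averaging over $w=\phi(X')$ gives $\mathbb E[1_{\mathcal L}\,q(X)]\le p$. So $\mathcal L$ contributes at most $np$ to (1).

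*Small scales.* On $E_j$ with $j$ small, $\|\phi\|\le\sigma_j+2/d\le\tau/2$. Any two instances in $\mathcal S$ therefore match, and by (13) each label has exactly half of the mass of $\mathcal S$. If $\Pr(\mathcal S)>0$, then (14) shows that every $x\in\mathcal S$ has
$$m(x)\le\frac{\Pr(\mathcal S)/2+\Pr(\mathcal R)+p}{\Pr(\mathcal S)}.$$
So $\mathcal S$ contributes at most $1/2+\Pr(\mathcal R)+p$ to (1).

*Total.* The event $\mathcal R$ contributes at most its probability. Hence
$$J_n\le\frac12+\frac4{L+1}+o(1)+(n+1)p.$$
We have $4/(L+1)<\epsilon$. For $n\le d^{\epsilon d/50}\le d^{d/(10L)}$, the last term tends to zero. This proves part (a).

**(b)** By (12), matching vectors are within $\ell_1$ distance $1$, so by (3) they have the same label. Again by (12), any two vectors in one cell of the rounding $\lfloor dw_i\rfloor$ match. So by (1), $J_n$ is at least its value for that rounding, and Theorem 3(b) applies. ∎
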